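# The Price of Rare Model Updates in Adversarial MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider episodic MDPs with unknown dynamics whose rewards are chosen by an adaptive adversary. The learner sees every reward function in full and may change its policy after each episode, but it may read its trajectories only $B$ times. With horizon $H$, $S$ states, $A$ actions, $K$ episodes, and at most $\Gamma\le S/H$ successors per state-action pair, we prove the regret lower bound $\widetilde\Omega\big(H\sqrt{SAK}\,(1+\sqrt\Gamma/B)\big)$. For polynomially large $K$ and $B\gtrsim H+\log K$, we match it within a factor $\widetilde O(\sqrt H)$. Up to logarithms and powers of $H$, the minimax regret is therefore $\sqrt{SAK}+S\sqrt{AK}/B$.

This determines how far the $\widetilde O(\sqrt{H^3SAK})$ guarantee of Schlisselberg, Cohen and Mansour can be pushed in two directions at once. Their result assumes an oblivious adversary and uses up to $SA\log K$ model updates. The same rate is attainable against adaptive adversaries with about $\sqrt S$ updates, and not with fewer. We also give an example on which their algorithm loses a polynomial factor to an adaptive adversary.

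## 1 Introduction

In an adversarial MDP, the rewards change between episodes while the dynamics stay fixed (Even-Dar et al., 2009; Neu et al., 2012). Under full information, a learner that does not know the dynamics has two sources of data. Reward functions arrive after every episode, whereas transitions must be estimated from trajectories. Model-based algorithms consult the second source rarely. They freeze an empirical model and run an online learning algorithm inside it.

Schlisselberg et al. (2026) turn this design into a reduction. They rebuild the model and restart a known-dynamics algorithm, VOPO, whenever a visit count doubles. Against an oblivious adversary this gives regret $\widetilde O(\sqrt{H^3SAK})$, which has a better dependence on $S$ than the $\widetilde O(HS\sqrt{AK})$ bound of Rosenberg and Mansour (2019). The gain comes from keeping value functions nearly independent of the samples used to evaluate them. An adversary that watches the trajectories can destroy this independence.

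We ask how often the model must be updated for the gain to survive such an adversary. With fixed rewards, $O(H+\log\log K)$ updates suffice (Zhang et al., 2022). With adaptive rewards, the answer is polynomial in the number of states. The extra $\sqrt S$ in the bound of Rosenberg and Mansour is unavoidable for a learner with few updates. It shrinks in proportion to $1/B$ and disappears at $B\approx\sqrt S$. Table 1 gives the dependence on all parameters.

| Result | Rewards | Model updates | Leading term |
|---|---|---|---|
| Zhang et al. (2022) | fixed | $O(H+\log\log K)$ | $\widetilde O(H\sqrt{SAK})$ |
| Rosenberg and Mansour (2019) | arbitrary | $O(SA\log K)$ | $\widetilde O(HS\sqrt{AK})$ |
| Schlisselberg et al. (2026) | oblivious | $O(SA\log K)$ | $\widetilde O(\sqrt{H^3SAK})$ |
| Li and Tsuchiya (2026) | oblivious | $K$ | $\widetilde O(H\sqrt{SAK})$ |
| This work, upper bound | adaptive | $B\gtrsim H+\log K$ | $\widetilde O\big(\sqrt{H^3SAK}(1+\sqrt\Gamma/B)\big)$ |
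| This work, lower bound | adaptive | $B$ | $\widetilde\Omega\big(H\sqrt{SAK}(1+\sqrt\Gamma/B)\big)$ |

*Table 1: Regret and model updates under unknown dynamics. Here $S$ counts the states of all layers, which have equal sizes in the first row. The second and third rows also monitor visit counts between updates.*

The lower bound aims the reward at the part of one transition distribution that the past data leave undetermined. To anyone holding only those data, this reward has exactly the law of uniform noise. The adversary can therefore hide it among decoys, and only fresh trajectories expose it.

The upper bound uses minimax duality. We write the cost of a stale model as the estimation error paired with a vector-valued martingale, and Burkholder's inequality gives the rate $1/B$. This proves that a learner exists. It does not give an efficient one.

**Summary of contribution.**

- Every learner with $B\lesssim\sqrt{\Gamma/\log(SA)}$ updates has regret $\Omega(H\sqrt{\Gamma SAK}/B)$, even if it chooses the update times online (Theorem 3.1).
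- This dependence on $\Gamma,S,A,K$ and $B$ is attained with update times fixed in advance (Theorem 4.1). In particular, $\widetilde O(H+\sqrt\Gamma)$ updates give regret $\widetilde O(\sqrt{H^3SAK})$ against adaptive adversaries.
- The reduction of Schlisselberg et al. has regret $\Omega(H\sqrt{\Gamma SAK})$ against an adaptive adversary, despite making many more updates (Theorem 3.2).

### 1.1 Related Work

**Adversarial MDPs with unknown dynamics.** Tiapkin et al. (2025) first obtained $\sqrt S$ dependence under full information, and Schlisselberg et al. (2026) reduced the power of $H$. Under bandit feedback, Kulkarni et al. (2026) obtained $\sqrt S$ dependence, and Li and Tsuchiya (2026) and Zhang (2026) reached the minimax rate $\widetilde O(H\sqrt{SAK})$. Both minimax results are stated for oblivious adversaries and read trajectories throughout the run. Both correct model error with importance-weighted temporal-difference errors. Our analysis uses an estimator of this kind.

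**Limited adaptivity.** Stochastic bandits need about $\log\log K$ batches (Perchet et al., 2016; Gao et al., 2019). Qiao et al. (2022) and Zhang et al. (2022) treat MDPs with fixed rewards. The latter prove the closest earlier lower bound on the number of batches, $\Omega(H/\log_AK+\log\log K)$, which does not grow with $S$. We borrow their truncation to well-sampled transitions and their two-stage warm-up.

**Data-dependent rewards and queries.** An extra factor $S$ in sample complexity is necessary in reward-free exploration, where one dataset must serve every reward (Jin et al., 2020). Our instance combines their nearly uniform transitions with the tree of Domingues et al. (2021). Queries aimed at sampling error are familiar from adaptive data analysis (Hardt and Ullman, 2014; Elder, 2016). Here the learner can collect new samples after seeing the query, and it competes only with one fixed policy.

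**Duality and martingales.** Bounding worst-case regret through a Bayesian problem follows Abernethy et al. (2009), Russo and Van Roy (2016), and Bubeck et al. (2015). Foster et al. (2017) connect online learning with martingale transforms.

## 2 Setting

The MDP has $H$ nonempty layers containing $S$ states in total, $A\ge2$ actions, and a fixed initial state. We write $i=(s,a)$ for a *pair* and call $(i,s')$ an *edge*. The unknown kernel $P$ moves from each layer to the next, and each $P(\cdot\mid i)$ has at most $\Gamma$ nonzero entries. We write $Pv(i)=\sum_{s'}P(s'\mid i)v(s')$.

A *subkernel* $P'$ has row sums at most one, and the missing mass ends the episode. For a Markov policy $\pi$, let $q^{P',\pi}(i)$ be the probability of visiting $i$. Given rewards $r_k$ with values in $[0,1]$, a learner that plays $\pi_1,\dots,\pi_K$ has

$$
\mathrm{Regret}_K=\max_\pi\sum_{k=1}^K\big\langle q^{P,\pi}-q^{P,\pi_k},\,r_k\big\rangle .
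$$

The **adaptive adversary** knows $P$. It chooses $r_k$ from the first $k-1$ trajectories and its own randomness.

After episode $k$, the learner sees all of $r_k$. It may then request a **model update**, which delivers all trajectories so far. Its policies and requests depend only on the rewards seen, the trajectories delivered, and private randomness. In particular, it cannot monitor trajectories between updates. We denote by $\mathcal R_B$ the minimax expected regret of learners that make at most $B$ updates, in the worst case over layer sizes.

Throughout, $d=SA$ and $L=\log K$. The constants $c,C$ and those hidden by $\lesssim$ are universal.

## 3 Lower Bounds

Both results in this section assume

$$
8H\le S\le A^{H/2-2},\qquad 2\le\Gamma\le S/H. \tag{1}
$$

The first condition ensures that a tree with $\Omega(S)$ leaves fits in half of the horizon. It permits $H=O(\log S)$.

### 3.1 Arms and Lanes

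The first $\lfloor H/2\rfloor$ layers form a deterministic tree with $\lfloor S/8\rfloor$ leaves. We call the $N=A\lfloor S/8\rfloor\ge SA/16$ pairs at the leaves *arms*. Each episode pulls one arm.

The remaining $H'=\lceil H/2\rceil$ layers contain at most $\Gamma$ disjoint paths, called *lanes*. An arm leads to a random lane, and every later action stays in that lane. The tree uses at most $S/4+H/2$ states and the lanes at most $2S/3$, so the total is at most $S$. Any other states are unreachable.

With two lanes, this MDP contains an $N$-armed Bernoulli bandit with reward scale $H'$. The bandit lower bound of Auer et al. (2002) gives

$$
\mathcal R_B\gtrsim H\sqrt{SAK}\qquad\text{for all }B\text{ and }K\ge SA. \tag{2}
$$

### 3.2 Hiding an Informative Reward

Let $\ell=\lfloor\Gamma/2\rfloor$, and index $2\ell$ lanes by $(j,\sigma)\in[\ell]\times\{\pm1\}$. Draw $\theta\in\{\pm1\}^{N\times\ell}$ uniformly and set

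$$
P\big((j,\sigma)\mid i\big)=\frac{1+\sigma\varepsilon\theta_{ij}}{2\ell},
\qquad \varepsilon=\frac12\sqrt{\frac{N\ell}{K}}.
$$

A vector $g\in\{\pm1\}^\ell$ defines the reward that pays $(1+\sigma g_j)/2$ at every step of lane $(j,\sigma)$ and zero in the tree. Arm $i$ then has value

$$
\frac{H'}2\big(1+\varepsilon\,\alpha_i(g)\big),\qquad \alpha_i(g)=\frac{\langle\theta_i,g\rangle}{\ell}. \tag{3}
$$

Form $m=16B$ consecutive blocks of $T=\lfloor K/m\rfloor$ episodes. The adversary draws an arm $I$ and a block $J$, uniformly and independently, and uses one reward function per block.

- Before block $J$, each block uses a fresh uniform vector $g$, which we call a *decoy*.
- At the start of block $J$, the adversary computes the posterior means $\bar\theta_{ij}$ from the trajectories so far. It draws independent signs $g_j$ with

$$
\Pr(g_j=1)=\frac12+\frac{\theta_{Ij}-\bar\theta_{Ij}}4. \tag{4}
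$$

- After block $J$, all rewards are zero.

Subtracting $\bar\theta_{Ij}$ makes $g$ uniform given the past. Yet $\alpha_I(g)$ has constant mean, because $K$ episodes reveal little about a typical sign. A learner that makes no update during block $J$ cannot find $I$. It also cannot recover the loss on the decoys, under which all $\alpha_i(g)$ are of order at most $\sqrt{\log N/\ell}$.

**Theorem 3.1 (Lower bound).** *Assume (1), $K\ge\Gamma SA$, and $1\le B\le c\sqrt{\Gamma/\log(SA)}$. Then*

$$
\mathcal R_B\ \ge\ c\,\frac{H\sqrt{\Gamma SAK}}{B}.
$$

The proof is in Appendix B.

### 3.3 The Restart Reduction

Theorem 3.1 does not cover the reduction of Schlisselberg et al., which updates more often and monitors visit counts. That algorithm is vulnerable for a different reason. Its inner learner does well in the empirical model, so an adversary can direct it toward whichever arm that model overvalues.

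**Theorem 3.2 (The reduction against an adaptive adversary).** *Assume (1), $K\ge(SA)^C$, and $\Gamma\ge H\log^CK$. There are an MDP and an adaptive adversary for which the algorithm of Schlisselberg et al. (2026, Theorem 5.1) has expected regret at least $cH\sqrt{\Gamma SAK}$.*

The obliviousness assumption in their theorem is thus necessary for their algorithm. The proof is in Appendix D.

## 4 Upper Bound

After rounding, the learner plays a finite zero-sum game against nature. A pure strategy of nature is a kernel together with a deterministic adversary. By the minimax theorem, it suffices to bound the expected regret under each known prior (Lemma C.1).

Fix a prior. Let $\pi^\star$ be the best deterministic policy in hindsight, with ties broken in a fixed order. Let $\mathcal F_k$ be generated by the rewards and trajectories that the learner has received before episode $k$.

### 4.1 The Posterior-Mean Policy

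**Schedule.** The *warm-up* has $H$ phases of length $t_1=\lceil\sqrt K/H\rceil$, followed by $H$ phases of length $t_2=\lceil K^{5/8}\rceil$. Each is a single batch.

The *main* phases have lengths $2t_2,4t_2,\dots$. The last one absorbs the remaining episodes, so each is at most six times as long as its predecessor. For an integer $1\le b\le d$, a main phase of length $t$ is split into at most $b$ batches of length at most $D=\lceil t/b\rceil$. An update follows every batch, for a total of at most $2H+b\log_2K$ updates.

**Reference model.** The following objects are defined at the start of each phase. Let $n(i)$ and $n(i,s')$ be the visit counts so far. Let $\mathcal G$ be the event that every edge satisfies

$$
|n(i,s')-n(i)P(s'\mid i)|\le C_0\big(\sqrt{n(i,s')L}+L\big). \tag{5}
$$

Bernstein's inequality and a union bound over edges and sample sizes give $\Pr(\mathcal G)\ge1-K^{-3}$, for a universal $C_0\ge1$ and any learner and adversary.

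In a warm-up phase, the set $E$ of *trusted* edges consists of those with $n(i,s')\ge M:=(24C_0Hd)^2L$. Main phases keep the set $E$ of the last warm-up phase. Put $\widehat P(s'\mid i)=n(i,s')/n(i)$ on $E$ and zero elsewhere.

On $\mathcal G$, let $\widetilde P$ be $P$ with all untrusted entries set to zero. Off $\mathcal G$, let $\widetilde P=\widehat P$.

**Policy.** Define

$$
X=q^{\widetilde P,\pi^\star},\qquad x_k=\mathbb E[X\mid\mathcal F_k],\qquad \mu_k(a\mid s)\propto x_k(s,a),
$$

where $\mu_k$ is uniform at states of zero mass. The learner plays

$$
\pi_k(a\mid s)=(1-K^{-2})\,\mu_k(a\mid s)+K^{-2}/A. \tag{6}
$$

Because the adversary is adaptive, the law of $\pi^\star$ depends on the learner's own future play. Thus (6) is a fixed-point equation. Lemma C.2 shows that it has a solution.

### 4.2 The Cost of a Stale Model

Set

$$
P_k(s'\mid i)=\frac{\mathbb E[X(i)\widetilde P(s'\mid i)\mid\mathcal F_k]}{x_k(i)},
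$$

using the row of $\widehat P$ when $x_k(i)=0$. Conditional expectations of the flow equations for $X$ give $x_k=q^{P_k,\mu_k}$.

Let $v_k$ be the value function of $\mu_k$ under $P_k$ and $r_k$. It is $\mathcal F_{k+1}$-measurable and takes values in $[0,H]$. Write

$$
\xi=\widetilde P-\widehat P,\qquad h_k(i)=\xi v_k(i),
$$

and let $y_k$ be the posterior mean of $X$ just after the update that ends the batch of episode $k$. Apart from terms treated in Appendix C, the expected regret of a main phase is

$$
\underbrace{\mathbb E\sum_k\langle X-x_k,r_k\rangle}_{\text{reward learning}}
+\underbrace{\mathbb E\sum_k\langle X-y_k,h_k\rangle}_{\text{sampling noise}}
+\underbrace{\mathbb E\sum_k\langle y_k-x_k,h_k\rangle}_{\text{stale model}}. \tag{7}
$$

The first term is at most the total movement of the martingale $x_k$. In the second, the learner has already received an almost unbiased estimate of $h_k$, so only the error of that estimate matters. It does not depend on $\Gamma$ to leading order.

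The third term contains the factor $\sqrt\Gamma$. Bounding it separately in each batch would give $\sqrt{\Gamma/b}$. However, $\xi$ is the same throughout the phase and can be taken outside the sum. What remains is a martingale transform of $x_k$ with multipliers of norm at most $DH$. This gives $\sqrt\Gamma/b$.

**Theorem 4.1 (Upper bound).** *Let $K\ge(SA)^C$ and $B\ge4H+2\log_2K$. There is a learner with at most $B$ updates, made at predetermined times, such that for every MDP with at most $\Gamma$ successors per pair and every adaptive adversary,*

$$
\mathbb E[\mathrm{Regret}_K]\lesssim\sqrt{H^3SAK\log^3K}\,\Big(1+\frac{\sqrt\Gamma\log K}{B}\Big).
$$

This theorem does not require (1). Combining it with (2) and Theorem 3.1 gives the trade-off.

**Corollary 4.2.** *Under (1) and the assumptions of Theorem 4.1,*

$$
\widetilde\Omega\Big(H\sqrt{SAK}\Big(1+\frac{\sqrt\Gamma}B\Big)\Big)\le\mathcal R_B\le\widetilde O\Big(\sqrt{H^3SAK}\Big(1+\frac{\sqrt\Gamma}B\Big)\Big).
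$$

For unrestricted kernels, take $\Gamma=\lfloor S/H\rfloor$ on the left and $\Gamma=S$ on the right.

## 5 Discussion

The two bounds agree up to logarithms when $H$ is polylogarithmic. For a given $\Gamma$, they differ in general by $\sqrt H$, because our upper bound uses the range of $v_k$ rather than its variance. A variance-aware version would have to handle variances that move between layers as the policy changes. We also leave open an efficient algorithm for Theorem 4.1 and a moderate lower limit on $K$.

Theorem 3.1 uses both the adaptivity of the adversary and the absence of monitoring between updates. It makes no claim about oblivious rewards, or about learners whose updates are triggered by a test that sees every trajectory. Theorem 3.2 shows that count-doubling triggers alone do not remove the factor $\sqrt\Gamma$.

## A General Lemmas

Let $X$ be a random occupancy measure of a subkernel, on a finite probability space with a filtration $\mathcal F_1\subseteq\dots\subseteq\mathcal F_{t+1}$. Assume $t\le K$ and $d<K$. Put $x_k=\mathbb E[X\mid\mathcal F_k]$ and $\Delta_k=x_{k+1}-x_k$.

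**Lemma A.1.** $\ \mathbb E\sum_{k\le t}\|\Delta_k\|_1\le\sum_i\sqrt{t\,\mathbb E X(i)^2}\le\sqrt{Hdt}$.

**Proof.** Orthogonality of increments gives $\sum_k\mathbb E\Delta_k(i)^2\le\mathbb EX(i)^2$. Apply Cauchy–Schwarz over $k$, and then over $i$ using $\sum_iX(i)^2\le H$. ∎

**Lemma A.2.** *Let $W_k$ be $\mathcal F_k$-measurable vectors of norm at most one in a Hilbert space determined by $\mathcal F_1$. For each pair $i$,*

$$
\mathbb E\Big[\big\|\textstyle\sum_k\Delta_k(i)W_k\big\|\ \Big|\ \mathcal F_1\Big]\le4L\,x_1(i)+1/K.
$$

**Proof.** Condition on $\mathcal F_1$. The partial sums form a martingale whose increments are no larger than those of the nonnegative martingale $x_k(i)$. By Lemma E.2, the norm exceeds $u$ with probability at most $2x_1(i)/u$. It never exceeds $K$. Integrate the tail over $u\in[1/K,K]$. ∎

**Lemma A.3.** *For deterministic $1=k_0<\dots<k_n=t+1$,*

$$
\sum_{j=1}^n\sum_i\mathbb E\max_{k_{j-1}\le k<k_j}\Big(\sqrt{x_{k_j}(i)}-\sqrt{x_k(i)}\Big)^2\le4HL^2+nd/K.
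$$

**Proof.** Let $\mathrm{kl}(z,x)=z\log(z/x)-z+x$, which is at least $(\sqrt z-\sqrt x)^2$. Denote the maximum in the statement by $\rho_{ji}\le1$. By the triangle inequality,

$$
\rho_{ji}\le4\max_{k_{j-1}\le k\le k_j}\mathrm{kl}\big(x_k(i),x_{k_{j-1}}(i)\big).
$$

The process inside this maximum is a nonnegative submartingale. Let $\kappa_{ji}$ be its mean at $k=k_j$. Doob's inequality gives $\Pr(\rho_{ji}>u)\le4\kappa_{ji}/u$, so $\mathbb E\rho_{ji}\le4L\kappa_{ji}+1/K$.

With $\Psi(x)=\sum_ix(i)\log x(i)\in[-HL,0]$, we have $\sum_i\kappa_{ji}=\mathbb E[\Psi(x_{k_j})-\Psi(x_{k_{j-1}})]$. These terms telescope to at most $HL$. ∎

## B Lower Bound

Include all of the learner's randomness, including that used to sample actions, in a private seed. The arm pulled in an episode is then a function of the seed and the learner's observations. Let $\mathcal H$ consist of $J$, the seed, and all rewards and trajectories before block $J$. The arm $I$ is independent of $(\theta,\mathcal H)$.

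**Lemma B.1.** *Given $\mathcal H$, the signs $\theta_{ij}$ are independent. Their means $\bar\theta_{ij}$ depend only on the trajectories, and $\mathbb E\sum_{i,j}\bar\theta_{ij}^2\le\varepsilon^2K$.*

**Proof.** The seed, $J$, and the decoys are independent of $\theta$. The likelihood is therefore proportional to a product with one factor $1+\sigma\varepsilon\theta_{ij}$ for each episode in which arm $i$ led to lane $(j,\sigma)$. This proves the first two claims.

Such an episode changes only the running posterior mean $z$ of $\theta_{ij}$. Given the past and $(i,j)$, the sign $\sigma$ has probability $(1+\sigma\varepsilon z)/2$, and $z$ moves to $(z+\sigma\varepsilon)/(1+\sigma\varepsilon z)$. The increment has mean zero and second moment

$$
\frac{\varepsilon^2(1-z^2)^2}{1-\varepsilon^2z^2}\le\varepsilon^2.
$$

Sum over at most $K$ episodes. ∎

**Lemma B.2.** *Let $g$ be the vector drawn in (4). Given $(\mathcal H,I)$, it is uniform and independent of $(\theta_i)_{i\ne I}$. Moreover, $\mathbb E\alpha_I(g)\ge3/8$.*

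**Proof.** Condition on $(\mathcal H,I)$. By Lemma B.1, the pairs $(\theta_{Ij},g_j)$ are independent of one another and of the other rows. By (4), each $g_j$ has mean zero, and $\theta_{Ij}g_j$ has mean $(1-\bar\theta_{Ij}^2)/2$. Averaging over $j$, $I$, and $\mathcal H$ gives

$$
\mathbb E\alpha_I(g)\ge\frac12\Big(1-\frac{\varepsilon^2K}{N\ell}\Big)=\frac38. \qquad∎
$$

**Proof of Theorem 3.1.** Compare the learner with the policy that always pulls $I$. By (3), we may measure regret through $\alpha$, in units of $H'\varepsilon/2$.

For uniform $g$ and fixed $\theta_i$, the variable $\alpha_i(g)$ is sub-Gaussian with variance proxy $1/\ell$. The maximum of $N$ such variables has mean at most $\delta=\sqrt{2\log N/\ell}$. For small enough $c$, the assumption on $B$ gives $m\delta\le1/8$ and $N\ge16$.

*Before block $J$.* The comparator has mean zero and the learner has mean at most $\delta$ in each episode.

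*In block $J$.* Let $\mathcal U$ be the event that the learner requests an update after some episode of this block. Up to its first such request, its behavior is determined by $(\mathcal H,g)$. Hence so is $\mathcal U$.

By Lemma B.2, $(\mathcal H,g)$ has the same law as in a run where all $m$ blocks are decoys and $J$ is drawn independently. That run has at most $B$ updates, so $\Pr(\mathcal U)\le B/m=1/16$.

Off $\mathcal U$, every pull in the block is a function of $(\mathcal H,g)$, which is independent of $I$. Each episode thus pulls $I$ with probability at most $1/16+1/N\le1/8$. The arm $i_k$ that is pulled satisfies

$$
\alpha_{i_k}(g)\le\mathbf 1\{i_k=I\}+\max\Big\{0,\max_{i\ne I}\alpha_i(g)\Big\}.
$$

By Lemma B.2, the last term has mean at most $\delta$, while the comparator has mean at least $3/8$.

Later episodes contribute zero. Therefore

$$
\mathbb E[\mathrm{Regret}_K]\ge\frac{H'\varepsilon T}2\Big(\frac38-\frac18-m\delta\Big)\ge\frac{H'\varepsilon T}{16}\gtrsim\frac{H\sqrt{\Gamma SAK}}B.
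$$

Some fixed $\theta$ attains at least this average. ∎

## C Upper Bound

We write $\mathrm{poly}$ for a quantity bounded by a universal power of $dL$. Since $K\ge d^C$, each such quantity is at most $K^{1/8}$ when $C$ is large enough.

### C.1 The Bayesian Problem

**Lemma C.1.** *Fix the update schedule. Restrict rewards to multiples of $1/K$ and transition probabilities to multiples of $K^{-3}$. Suppose that for every prior over such kernels and deterministic adversaries, some learner has expected regret at most $R$. Then one learner has expected regret at most $R+O(H)$ on every unrestricted instance.*

**Proof.** A pure learner maps observations to deterministic policies, so the restricted game is finite. A learner that outputs randomized Markov policies is a mixture of pure ones: draw an action independently for each observation and state. The minimax theorem gives one mixed learner with expected regret at most $R$ on all restricted instances.

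For a general instance, condition on the adversary's randomness and let the learner round the rewards down. This changes the regret by at most $H$. In the analysis, round each row of $P$ without enlarging its support, which moves it by at most $SK^{-3}$ in total variation. The law of the run changes by at most $HSK^{-2}$, and each value by at most $H^2SK^{-3}$. The expected regret changes by $O(1)$. ∎

**Lemma C.2.** *For every prior on the restricted instances, some learner satisfies (6) under the law that it induces.*

**Proof.** Consider the maps from observations to Markov policies in which every action has probability at least $K^{-2}/A$. They form a compact convex set of finite dimension.

An outcome consists of nature's pure strategy and the $K$ trajectories. Its probability is continuous in the learner's map, and the set of outcomes with positive probability does not depend on the map. In each phase, $X$ is a fixed function of the outcome. At every possible observation, $x_k$ is therefore continuous in the map, and its set of zero coordinates is constant.

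The right side of (6) thus defines a continuous self-map, with the uniform policy used at impossible observations. Apply Brouwer's theorem. ∎

### C.2 Good Event and Coverage

Fix this learner and a phase of length $t$, and number its episodes $1,\dots,t$. The counts, $E$, and $\widehat P$ are $\mathcal F_1$-measurable. Let $\mathcal H_k\supseteq\mathcal F_k$ be generated by nature's pure strategy and all trajectories before episode $k$. It determines $\mathcal G$, $r_k$, and $v_k$.

Let $\Gamma_i\le\Gamma$ count the trusted edges out of $i$. Define

$$
w(i)=2C_0\sqrt{\Gamma_iL/n(i)},\qquad \|v\|_i^2=\sum_{s'}\widehat P(s'\mid i)v(s')^2,
$$

with $w(i)=0$ if $\Gamma_i=0$. Since $n(i)\ge\Gamma_iM$,

$$
w(i)\le\frac1{12Hd},\qquad w(i)^2\lesssim\frac{\Gamma L}{n(i)+L}. \tag{8}
$$

By (5) on $\mathcal G$, and trivially off it, $|\xi(s'\mid i)|\le2C_0\sqrt{L\widehat P(s'\mid i)/n(i)}$ on trusted edges. Consequently, summing over trusted edges,

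$$
|\xi|\le\frac{\widehat P}{12Hd},\qquad
\sum_{s'}\frac{\xi(s'\mid i)^2}{\widehat P(s'\mid i)}\le w(i)^2,\qquad
|\xi v(i)|\le w(i)\|v\|_i. \tag{9}
$$

By convexity, (9) also holds with $P_k-\widehat P$ in place of $\xi$.

Put $\widetilde q_k=q^{\widetilde P,\mu_k}$ and $p_k=q^{\widetilde P,\pi_k}$. By (9), the probability of any path changes by a factor within $e^{\pm1/(4d)}$ between $P_k$ and $\widetilde P$. Together with (6), this gives

$$
|\widetilde q_k(i)-x_k(i)|\le\frac{x_k(i)}{2d},\qquad
|p_k(i)-x_k(i)|\le\frac{x_k(i)}{2d}+\frac1K. \tag{10}
$$

On $\mathcal G$, $p_k(i)$ is the probability given $\mathcal H_k$ that episode $k$ reaches $i$ using only trusted edges.

**Lemma C.3.** *The counts $n'$ at the end of the phase satisfy $\mathbb E\sum_iX(i)/(n'(i)+L)\lesssim d/t$.*

**Proof.** Apply Lemma E.1 with $m=2$ to the visit indicators, and use (10). Outside an event of probability $2K^{-3}$, every pair satisfies $\sum_kx_k(i)\lesssim n'(i)+L$.

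If $X(i)>0$, then almost surely all $x_k(i)>0$. The inequality between harmonic and arithmetic means gives

$$
\frac{X(i)}{\sum_kx_k(i)}\le\frac1{t^2}\sum_k\frac{X(i)}{x_k(i)}.
$$

With $0/0=0$, each ratio on the right has mean at most one. ∎

Let $\zeta$ be the expected probability that a fresh trajectory of $\pi^\star$ under $P$ uses an untrusted edge. Let $\omega=\mathbb E\langle X,w\rangle$, which also equals $\mathbb E\langle x_k,w\rangle$ for every $k$.

**Lemma C.4.** *In phases $H+1,\dots,2H$, we have $\zeta\le\mathrm{poly}/t_1$ and $\omega\le\mathrm{poly}/\sqrt{t_1}$. In a main phase of length $t$, we have $\zeta\le\mathrm{poly}/t_2$ and $\omega\lesssim\sqrt{H\Gamma dL/t}$.*

**Proof.** Let $\zeta_\phi(h)$ be the version of $\zeta$ for phase $\phi$ and the first $h$ transitions. Take $\phi<2H$, of length $t$, and let $E'\supseteq E$ be the next trusted set. On the next phase's good event, (5) bounds the probability of leaving $E'$ from pair $i$ by $O(SM/(n'(i)+L))$.

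A trajectory that leaves $E'$ within $h$ transitions either leaves $E$ within $h-1$ transitions, or reaches layer $h$ inside $E$ and then leaves $E'$. Lemma C.3 gives

$$
\zeta_{\phi+1}(h)\le\zeta_\phi(h-1)+\mathrm{poly}/t.
$$

There are $H-1$ transitions and $\zeta_\phi(0)=0$. Hence $\zeta\le\mathrm{poly}/t_1$ in phase $H$, and $\zeta\le\mathrm{poly}/t_2$ in phase $2H$. These bounds persist because trusted sets never shrink.

By Cauchy–Schwarz and (8),

$$
\omega^2\lesssim H\Gamma L\ \mathbb E\sum_i\frac{X(i)}{n(i)+L}. \tag{11}
$$

Lemma C.3 for phase $H$, together with that phase's bound on $\zeta$, gives $\mathbb E\sum_iq^{P,\pi^\star}(i)/(n(i)+L)\le\mathrm{poly}/t_1$ in all later phases. Since $X\le q^{P,\pi^\star}$ on $\mathcal G$, (11) gives the first bound on $\omega$.

A main phase has the same trusted set as its predecessor. It therefore has the same $X$ when both good events hold. The predecessor has length at least $t/6$, so Lemma C.3 and (11) give the second bound. ∎

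### C.3 Analysis

Define the model bias of a phase as

$$
\mathrm{Bias}=\mathbb E\sum_{k,i}\widetilde q_k(i)\,(P_k-\widetilde P)v_k(i).
$$

**Lemma C.5.** *The expected regret against $\pi^\star$ in a phase is at most $tH\zeta+\sqrt{Hdt}+1+\mathrm{Bias}$. Moreover, $\mathrm{Bias}\le4tH\omega$.*

**Proof.** On $\mathcal G$, the comparator's value exceeds $\langle X,r_k\rangle$ by at most $H$ times its probability of leaving $E$. The learner's value is at least $\langle\widetilde q_k,r_k\rangle-H^2/K^2$. The expected regret is thus at most

$$
tH\zeta+1+\mathbb E\sum_k\langle X-x_k,r_k\rangle+\mathbb E\sum_k\langle x_k-\widetilde q_k,r_k\rangle.
$$

Since $r_k$ is $\mathcal F_{k+1}$-measurable, the first sum equals $\mathbb E\sum_k\langle\Delta_k,r_k\rangle$, which Lemma A.1 bounds. The second equals $\mathrm{Bias}$, by telescoping the Bellman equations of $v_k$ along $\widetilde q_k$.

Finally, (9) and (10) give $|(P_k-\widetilde P)v_k(i)|\le2Hw(i)$ and $\widetilde q_k\le2x_k$. ∎

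The next three lemmas concern a main phase. They use $t/d\le D$, which follows from $b\le d$.

**Lemma C.6.** $\ \mathrm{Bias}\le\mathbb E\sum_k\langle X-x_k,h_k\rangle+DH\omega+\sqrt{Hdt}$.

**Proof.** By (10), replacing $\widetilde q_k$ with $x_k$ in $\mathrm{Bias}$ costs at most $tH\omega/d$. Let $Z_k(s'\mid i)=\mathbb E[X(i)\xi(s'\mid i)\mid\mathcal F_k]$. Then

$$
x_k(i)(P_k-\widetilde P)v_k(i)=Z_kv_k(i)-x_k(i)h_k(i),
\qquad
\mathbb E[Z_{k+1}v_k(i)]=\mathbb E[X(i)h_k(i)].
$$

It remains to bound the cost of replacing $Z_k$ by $Z_{k+1}$. Given $\mathcal F_1$, the row $Z_k(\cdot\mid i)$ is a martingale in the Euclidean norm weighted by $1/\widehat P(\cdot\mid i)$. By (9), $X(i)\xi(\cdot\mid i)$ has norm at most $X(i)w(i)$. Orthogonality of increments and $\|v_k\|_i\le H$ give

$$
\mathbb E\sum_k|(Z_{k+1}-Z_k)v_k(i)|\le H\sqrt{t\,\mathbb E[X(i)^2w(i)^2]}\le\sqrt{t\,\mathbb EX(i)^2}.
$$

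Sum over $i$ using Lemma A.1. ∎

**Lemma C.7 (Stale model).** $\ \mathbb E\sum_k\langle y_k-x_k,h_k\rangle\le4LDH\omega+\sqrt{Hdt}+1$.

**Proof.** The difference $y_k-x_k$ is the sum of $\Delta_{k'}$ over the episodes $k'\ge k$ of the same batch. Let $W_k$ be the sum of $v_{k'}$ over the episodes $k'<k$ of that batch. It is $\mathcal F_k$-measurable, and $\|W_k\|_i\le DH$. Exchanging the sums gives

$$
\sum_k\big(y_k(i)-x_k(i)\big)h_k(i)
=\xi\Big(\sum_k\Delta_k(i)W_k\Big)(i)+\sum_k\Delta_k(i)h_k(i).
$$

By (9) and Lemma A.2, the first term has conditional mean at most $w(i)DH(4Lx_1(i)+1/K)$ given $\mathcal F_1$. Summing over $i$ and using (8) gives at most $4LDH\omega+1$. For the second term, use $|h_k(i)|\le Hw(i)\le1$ and Lemma A.1. ∎

**Lemma C.8 (Sampling noise).** $\ \mathbb E\sum_k\langle X-y_k,h_k\rangle\lesssim\sqrt{H^3dtL^3}+DH\omega$.

**Proof.** Set $\eta=\sqrt{L^3/(Hdt)}$ and $\gamma=H\eta\ge1/K$. If episode $k$ reaches $i$ through trusted edges and then moves to $s'$, put

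$$
\widehat h_k(i)=\frac{\mathbf 1\{(i,s')\in E\}\,v_k(s')-\widehat Pv_k(i)}{x_k(i)+\gamma}.
$$

Otherwise put $\widehat h_k(i)=0$. The learner knows $\widehat h_k$ after the next update, so $\mathbb E\langle X-y_k,\widehat h_k\rangle=0$. We may therefore replace $h_k$ by $h_k-\widehat h_k$. Since $|\widehat h_k(i)|\le1/\eta$, events of probability $O(K^{-3})$, including the complement of $\mathcal G$, contribute $O(1)$ below.

*Bias of the estimator.* On $\mathcal G$,

$$
\mathbb E[\widehat h_k(i)\mid\mathcal H_k]=\frac{p_k(i)h_k(i)}{x_k(i)+\gamma},
\qquad
\mathbb E[\widehat h_k(i)^2\mid\mathcal H_k]\le\frac{2H^2}{x_k(i)+\gamma}. \tag{12}
$$

By (8)–(10), the conditional mean differs from $h_k(i)$ by at most

$$
e_k(i)=\frac{Hw(i)}d+\frac\gamma{x_k(i)+\gamma}.
$$

This vector is $\mathcal F_k$-measurable, so its total contribution is at most

$$
\sum_k\mathbb E\langle X+y_k,e_k\rangle=2\sum_k\mathbb E\langle x_k,e_k\rangle\le2DH\omega+2\gamma dt.
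$$

Here $\gamma dt=\sqrt{HdtL^3}$.

*Uniform concentration.* Let $\nu_k=\mathbf 1_{\mathcal G}\big(\widehat h_k-\mathbb E[\widehat h_k\mid\mathcal H_k]\big)$. We claim that, with probability at least $1-K^{-3}$, every pair $i$, interval $\mathcal J$ of the phase, and $z\in[0,1]$ satisfy

$$
\Big|\sum_{k\in\mathcal J}(z-x_k(i))\nu_k(i)\Big|
\lesssim HL+\frac{L\rho}\eta+\eta H^2\sum_{k\in\mathcal J}\frac{z+x_k(i)}{x_k(i)+\gamma}, \tag{13}
$$

where $\rho=\max_{k\in\mathcal J}\big(\sqrt z-\sqrt{x_k(i)}\big)^2$.

Fix a multiple $z$ of $K^{-2}$ and a positive integer $m\le K$. Apply Lemma E.1 to

$$
Y_k=(z-x_k(i))\,\widehat h_k(i)\ \mathbf 1_{\mathcal G}\ \mathbf 1\big\{H|z-x_k(i)|\le m(x_k(i)+\gamma)\big\}.
$$

The indicators are $\mathcal H_k$-measurable and $|Y_k|\le m$. Take a union bound over the $K^{O(1)}$ choices of $(i,\mathcal J,z,m)$.

Now choose $m=\lceil H+2\rho/\eta\rceil\le K$. For $k\in\mathcal J$,

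$$
|z-x_k(i)|\le x_k(i)+2\rho,\qquad (z-x_k(i))^2\le2\rho\,(z+x_k(i)).
$$

The first inequality makes the last indicator in $Y_k$ equal to one. The second, with (12), bounds $\mathbb E[Y_k^2\mid\mathcal H_k]/m$ at this value of $m$ by $2\eta H^2(z+x_k(i))/(x_k(i)+\gamma)$. This proves (13) on the grid. Rounding a general $z$ down changes the left side by at most one and replaces $\rho$ by at most $2\rho+2K^{-2}$. The claim follows.

*Summation.* Write $X-y_k=(X-x_k)-(y_k-x_k)$. For the first part, apply (13) to the whole phase with $z=X(i)$. For the second, apply it to each batch with $z=y_k(i)$, which is constant within the batch.

In both cases $\mathbb E[z\mid\mathcal F_k]=x_k(i)$, so each ratio in (13) has mean at most two. Lemma A.3 bounds the expected sum of the terms $\rho$ by $O(HL^2)$. For the first part, we use that lemma with one interval and with $\mathcal F_{t+1}$ enlarged to determine $X$. Thus

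$$
\mathbb E\Big|\sum_k\langle X-y_k,\nu_k\rangle\Big|
\lesssim HLdb+\frac{HL^3}\eta+\eta H^2dt\lesssim\sqrt{H^3dtL^3}. \qquad∎
$$

**Proof of Theorem 4.1.** Take $b=\min\{d,\lfloor B/(2\log_2K)\rfloor\}$, so the schedule has at most $B$ updates.

The first $H$ phases cost at most $H^2t_1\le2H\sqrt K$. By Lemmas C.4 and C.5, the next $H$ phases cost at most $\mathrm{poly}\cdot K^{3/8}\le\sqrt K$. The terms $tH\zeta$ of the main phases also sum to at most $\mathrm{poly}\cdot K^{3/8}$.

By Lemmas C.4–C.8 and $D\le2t/b$, the remaining regret of a main phase is at most a constant times

$$
\sqrt{H^3dtL^3}+LDH\omega\lesssim\sqrt{H^3dtL^3}\,\big(1+\sqrt\Gamma/b\big).
$$

The phase lengths grow geometrically, so their square roots sum to $O(\sqrt K)$. Finally, $\sqrt\Gamma/b\lesssim1+\sqrt\Gamma L/B$. The bound holds for every prior, and Lemma C.1 completes the proof. ∎

## D The Restart Reduction

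The algorithm of Schlisselberg et al. (2026) starts a new epoch whenever a visit count reaches a power of two. Row $i$ of its model $\bar P$ uses the first $n(i)$ samples, where $n(i)$ is the largest such power reached. It runs VOPO with the bonus

$$
u(i)=\min\{\beta/\max\{n(i),1\},H\},\qquad \beta\ge48H^3SL.
$$

Write $\bar V^\pi(f)$ for the value of payoff $f$ in the current model. The proofs of their Lemmas E.8 and E.10 give, with probability $1-O(1/K)$,

$$
\sum_{\text{epochs}}\max_\pi\sum_{k\in\text{epoch}}\big(\bar V^\pi(r_k+u)-\bar V^{\pi_k}(r_k)\big)\le R_0=\widetilde O\big(\sqrt{H^3SAK}+H^3S^2A\big). \tag{14}
$$

This part of their analysis remains valid for adaptive rewards. It applies VOPO's deterministic guarantee separately in each epoch, and it bounds the learner's total bonus using only concentration of transition and visit counts.

**Proof of Theorem 3.2.** Use the MDP of Section 3.1 in which every arm leads to a uniformly random one of $\Gamma$ lanes.

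After $n\ge\Gamma$ samples, the expected $\ell_1$ error of an arm's row lies between $\frac12\sqrt{\Gamma/n}$ and $\sqrt{\Gamma/n}$, by Lemma E.3. McDiarmid's inequality bounds its deviation by $O(\sqrt{L/n})$, simultaneously for all arms and $n\le K$. Adding a Chernoff bound, we obtain an event of probability at least $0.95$ on which (14) holds and:

- every such error lies between $\frac14\sqrt{\Gamma/n}$ and $2\sqrt{\Gamma/n}$;
- every arm with $n>\beta/H$ gives each lane empirical probability at least $1/(2\Gamma)$.

The adversary keeps the reward constant within each epoch, so all terms of the outer sum in (14) are nonnegative.

*Waiting.* The rewards are zero while some tree pair has $n(i)\le\beta/H$ or some lane pair is unvisited. Such a pair has bonus $H$. In the model, some policy reaches one of these pairs with probability at least $1/(2\Gamma)$. By (14), this stage lasts at most $2\Gamma R_0/H\le K/8$ episodes. Afterwards, the model is exact on reachable pairs other than the arms.

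*Attacking.* Designate one arm as arm $0$, and let $\lambda=\frac{H'}{36}\sqrt{\Gamma N/K}\le1$. In each later epoch, the adversary chooses an arm $i\ne0$ with $n(i)\le2K/N$. It pays one per step in the lanes where $\bar P(\cdot\mid i)$ exceeds $1/\Gamma$, pays $\lambda$ for pulling arm $0$, and pays zero elsewhere.

In the true MDP, arm $0$ is better than every other arm by exactly $\lambda$. The model overvalues arm $i$ by at least

$$
\frac{H'}8\sqrt{\frac{\Gamma N}{2K}}\ge3\lambda.
$$

Once arm $0$ has been pulled $K/4$ times, the model overvalues it by at most $H'\sqrt{8\Gamma/K}$. This is at most $\lambda$, since the assumptions make $N$ larger than any fixed constant. From then on, arm $0$ is at least $\lambda$ worse than the best arm in the model. By (14), its pull probabilities in those episodes sum to at most

$$
R_0/\lambda=K\cdot\widetilde O\big(\sqrt{H/\Gamma}\big)\le K/8.
$$

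The expected number of attacking episodes that pull an arm other than $0$ is therefore at least

$$
K-\frac K8-\Big(\frac K4+1\Big)-\frac K8-0.05K\ge\frac K4.
$$

The expected regret against arm $0$ is at least $\lambda K/4\gtrsim H\sqrt{\Gamma SAK}$. ∎

## E Useful Existing Results

**Lemma E.1 (Freedman-type inequality).** *Let $Y_k$ be $\mathcal H_{k+1}$-measurable with $|Y_k|\le m$. With probability at least $1-\delta$,*

$$
\Big|\sum_k\big(Y_k-\mathbb E[Y_k\mid\mathcal H_k]\big)\Big|\le\frac1m\sum_k\mathbb E[Y_k^2\mid\mathcal H_k]+m\log\frac2\delta.
$$

This follows from $e^y\le1+y+y^2$ on $[-1,1]$ and Markov's inequality for the resulting exponential supermartingale.

**Lemma E.2 (Weak-type inequality; Burkholder, 1991).** *Let $f$ and $g$ be Hilbert-space-valued martingales for the same filtration. Suppose that $\|g_0\|\le\|f_0\|$ and $\|g_k-g_{k-1}\|\le\|f_k-f_{k-1}\|$ for all $k$. Then, for every $u>0$,*

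$$
u\Pr\Big(\sup_k\|g_k\|\ge u\Big)\le2\sup_k\mathbb E\|f_k\|.
$$

**Lemma E.3 (Berend and Kontorovich, 2013).** *If $Y\sim\mathrm{Bin}(n,p)$ with $n\ge2$ and $1/n\le p\le1-1/n$, then*

$$
\sqrt{np(1-p)/2}\le\mathbb E|Y-np|\le\sqrt{np(1-p)}.
$$
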